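# Gaussian limits at the oracle rate for current duration data with unknown local flatness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under stationarity, current durations have a non-increasing density $f_0$, and the survival function of the complete duration is $S_0=f_0/f_0(0)$. Chan, Ling and Yam found limit laws for estimators of $S_0(x_0)$ whose tuning depends on the order of the first nonvanishing derivative at zero. We construct an estimator and a standard error that use no such information, and show that the studentized error is asymptotically standard normal. It suffices that the increments of $S_0$ at zero and on both sides of $x_0$ have limiting ratios below one when the distance is halved. This covers regular variation of every positive index, as well as the lognormal law. The standard error has the oracle order with no logarithmic factor, apart from an additive term exceeding $n^{-1/2}$ by an arbitrarily slowly growing factor. The convergence is uniform over classes defined by fixed constants, and a local lower bound shows that the oracle order cannot be improved when $0<S_0(x_0)<1$. Under a weaker geometric decay condition, a second estimator has the same limit at the cost of an arbitrarily slowly growing factor, which is unavoidable for the boundary term.

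**MSC2020 subject classifications:** Primary 62G07, 62G20; secondary 62G15.

**Keywords and phrases:** Current duration data, decreasing density, boundary estimation, adaptive confidence interval, regular variation.

## 1. Introduction

A survey without follow-up can record how long ago an episode began, but not when it will end. Such backward recurrence times, or current durations, are used for example in studies of time to pregnancy [18]. The object of interest is the survival function $S_0$ of the complete duration $Y$, which is never observed. We assume that $Y>0$ and $\mathbb E(Y)<\infty$. When episodes begin at a constant rate, the observations $X_1,\dots,X_n$ are modelled as independent with the non-increasing density $f_0=S_0/\mathbb E(Y)$ [10]. Hence
$$
S_0(x)=f_0(x)/f_0(0). \tag{1.1}
$$
Throughout, $x_0\in(0,\tau)$ is fixed, where $\tau=\sup\{x:S_0(x)>0\}$. The Grenander estimator $\hat f_n$ [15] can be used for the numerator of (1.1), but it is inconsistent for the denominator [28].

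Chan, Ling and Yam [9] derived limit laws for ratios with a consistent denominator. Their Corollaries 3.1–3.3 assume that $S_0'(x_0)<0$ and that the first nonvanishing derivative of $S_0$ at zero has order $k$. With tuning chosen according to $k$, the error multiplied by $n^{1/3}$ converges to a scaled Chernoff variable, plus an independent boundary term if $k=1$. Under second-order conditions, their Corollary 3.4 gives the rate $n^{-2/5}$ and a normal limit with unknown mean. Their Appendix D treats other deterministic tunings and, for the histogram, non-integer exponents. In all these results, the appropriate tuning and the limit depend on unknown local features of $S_0$, and the authors point out that $k$ is hard to determine. This matters in common models. For a Weibull law with shape $\beta<1$, the histogram tuned for $k=1$ gives an error dominated by a bias of order $n^{-\beta/3}$ [9, Corollary D.1].

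At the origin, the data-driven methods of [26] and [19] estimate a tuning constant for a given order. At interior points more is known. Confidence intervals for monotone densities appear in [17] and [11]. The bootstrap of [8] adapts to an integer order of flatness with a known upper bound. In isotonic regression, [22] obtains uniformly valid intervals for any finite exponent from the symmetry of the limit law. These adaptive results do not cover the boundary value in (1.1). Without shape constraints, pointwise adaptation of the risk over Hölder classes costs a logarithmic factor [20], and uniformly valid adaptive intervals do not exist over those classes [21]. Self-similarity assumptions make adaptive inference possible [23, 14, 6]. The closest result of that type is due to Picard and Tribouley [23], whose pointwise intervals are optimal up to logarithmic factors.

Our main result, Theorem 3.5, removes the unknown orders from both the tuning and the limit law. In its simplest form, it assumes that $S_0$ is continuous at $x_0$ and that each of the increments $\omega(t)=1-S_0(t)$ and $\omega(t)=|S_0(x_0\pm t)-S_0(x_0)|$ either vanishes for small $t$ or satisfies
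$$
\omega(t/2)/\omega(t)\to q\in[0,1)\qquad\text{as }t\downarrow0. \tag{1.2}
$$
The three limits are unknown and may differ. We construct $\hat S_n(x_0)$ and $\hat\sigma_n$ such that
$$
\frac{\hat S_n(x_0)-S_0(x_0)}{\hat\sigma_n}\xrightarrow{d}N(0,1),
\qquad
\hat\sigma_n\asymp_p\rho_n+2^{J_n}n^{-1/2}.
$$
Here $\rho_n$ is the oracle rate defined in (2.1), $J_n\to\infty$ as slowly as we wish, and $\asymp_p$ means that both ratios of the two sides are $O_p(1)$. The hypotheses of Corollaries 3.1–3.3 in [9] are special cases with $\rho_n\asymp n^{-1/3}$. A higher-degree form of the theorem covers the hypotheses of their Corollary 3.4, with $\rho_n\asymp n^{-2/5}$. To our knowledge, these are the first asymptotically exact confidence intervals for $S_0(x_0)$ that attain the oracle order with unknown exponents. We also treat a weaker condition than (1.2), extend the joint limit law of [9] to our data-driven denominator, and prove lower bounds.

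The construction moves toward the point of interest through dyadic cells and stops the first time the data look flat. Under (1.2), the probabilities of stopping too early decay geometrically, so a constant threshold suffices and no logarithm appears. The estimate uses only the observations that the search has not reached. After a Poisson approximation, these are independent of the search, which gives a normal limit without sample splitting.

Several ingredients come from earlier work. Comparing estimates across scales is Lepski's idea [20]. Sequential tuning with an unknown bias exponent was developed for tail estimation by Drees and Kaufmann [13]; see [29] for recent work on confidence sets in that setting. Our bias correction is a generalized jackknife [25] with the ratio estimated as in Aitken's extrapolation [1]. As in [7], the standard error accounts for the correction.

Section 2 gives the assumptions and defines the estimators. Section 3 contains the limit theorems and lower bounds, and Section 4 discusses their scope. Proofs are in the appendices.

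## 2. Estimators and assumptions

### 2.1. Cell averages and the oracle rate

We consider three *sides* $s\in\{0,+,-\}$, namely the right of the origin and the two sides of $x_0$. Their distance functions, local densities and target values are
$$
\begin{aligned}
d_0(x)&=x, & \varphi_0(t)&=f_0(t), & \theta_0&=f_0(0),\\
d_\pm(x)&=\pm(x-x_0), & \varphi_\pm(t)&=f_0(x_0\pm t), & \theta_\pm&=f_0(x_0).
\end{aligned}
$$
The subscript $s$ is omitted when one side is under discussion. For integers $j$, let
$$
t_j=2^{-j}x_0,\qquad \nu_j=(nt_j)^{-1/2}.
$$
For $j\ge2$, cell $j$ on side $s$ is $\{x:t_{j+1}<d_s(x)\le t_j\}$. All these cells are disjoint. Let $\hat u_j$ be the number of observations in cell $j$ divided by $nt_{j+1}$, and put $u_j=\mathbb E\hat u_j$.

Fix an integer $p\ge0$, called the degree, and write
$$
Q(z)=\prod_{l=1}^p\frac{z-2^{-l}}{1-2^{-l}}=\sum_{l=0}^p\pi_lz^l .
$$
Define
$$
\hat a_j=\sum_{l=0}^p\pi_l\hat u_{j+l},\qquad b_j=\mathbb E\hat a_j-\theta_s,\qquad B_j=\sup_{i\ge j}|b_i|.
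$$
The weights $\pi_l$ remove polynomial bias of degree at most $p$. In the basic case $p=0$, we have $\hat a_j=\hat u_j$, and $|b_j|$ is the average of $|\varphi_s-\theta_s|$ over $(t_{j+1},t_j]$.

Balancing bias and noise gives the oracle rates
$$
\rho_{n,s}=\min_{j\ge2}\max(B_j,\nu_j),\qquad
\rho_n=\rho_{n,0}+\min(\rho_{n,+},\rho_{n,-}). \tag{2.1}
$$

### 2.2. Assumptions for the limit theory

Unless $S_0$ is said to be fixed, it may depend on $n$. The quantities $M$, $j_0$, $\bar q$, $(\varepsilon_j)$, $L$ and $r$ below may not. None of them is used by the estimators.

- **C0** $f_0$ is continuous at $x_0$, and $f_0(0)\le M$ and $f_0(x_0+t_{j_0})\ge1/M$ for some $M<\infty$ and $j_0\ge2$.
- **C1** There are $\bar q<1$, a sequence $\varepsilon_j\downarrow0$ and, for each side, a number $q_s\in[0,\bar q]$ such that $|b_{j+1}-q_sb_j|\le\varepsilon_j|b_j|$ for $j\ge j_0$.
- **C2** There are $L<\infty$ and $r\in(0,1)$ such that, on each side, $|b_{j+l}|\le Lr^l|b_j|$ for $j\ge j_0$ and $l\ge0$.

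The conditions remain valid when $j_0$ is increased, and C1 implies C2 after such an increase. For fixed $S_0$, Condition C0 only requires continuity at $x_0$.

**Lemma 2.1.** *Let $S_0$ be fixed and continuous at $x_0$. On a given side, write $\varphi_s(t)=\theta_s+\sum_{l=1}^pc_lt^l+R(t)$ for some constants $c_l$. The following statements hold on that side.*

*(a) If $R$ or $-R$ is regularly varying at zero with index $\beta\in(0,\infty)\setminus\{1,\dots,p\}$, then C1 holds with $q_s=2^{-\beta}$. If $|R(t)|\sim ct^\beta$ for such a $\beta$ and some $c>0$, then $\rho_{n,s}\asymp n^{-\beta/(2\beta+1)}$, provided $R$ has constant sign near zero.*

*(b) C1 holds if $R$ vanishes near zero, or if $p=0$ and $R(t/2)/R(t)\to q\in[0,1)$.*

*(c) C2 holds if $p=0$ and $|R(\delta t)|\le|R(t)|/2$ for some $\delta\in(0,1)$ and all small $t$.*

For $p=0$, part (a) applies at the origin to Weibull and gamma laws of every shape. Part (b) applies with $q=0$ to the lognormal law, which has no nonvanishing derivative there. Part (c) applies whenever the density of $Y$ is bounded above and away from zero near the point concerned, without any continuity.

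### 2.3. Data-driven estimators

Choose any $\lambda>0$ and any integers $J=J_n\to\infty$ with $J\ge2$ and $J=o(\log n)$. There are two versions of the procedure:

- the *corrected* version, which uses the lag $m=1$;
- the *lagged* version, which uses any positive integers $m=m_n\to\infty$ with $m=o(\log n)$.

On each side, put $\hat D_j=\hat a_j-\hat a_{j+m}$ and
$$
\hat\jmath=\min\{j\ge2J:|\hat D_j|\le\lambda\nu_{j+m}\},\qquad
\hat\kappa=\hat\jmath+m+p+1,\qquad \hat h=t_{\hat\kappa}. \tag{2.2}
$$
The minimum exists because all sufficiently small cells are empty. In the lagged version, set $\hat q=0$. In the corrected version, set
$$
\hat q=\begin{cases}
|\hat D_{J+1}|/|\hat D_J|,&\text{if }|\hat D_J|>\max\{2^{J/4}\nu_J,|\hat D_{J+1}|\};\\
0,&\text{otherwise}.
\end{cases} \tag{2.3}
$$

For $q\in[0,1)$, define a boundary kernel by
$$
K_q(y)=\sum_{l=0}^{p+1}w_l(q)\,2^l\,\mathbf 1\{0<y\le2^{-l}\},
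\qquad
\sum_{l=0}^{p+1}w_l(q)z^l=\frac{z-q}{1-q}\,Q(z).
$$
It has integral one. The estimator of $\theta_s$ and its estimated variance are
$$
\hat\theta_s=\frac1{n\hat h_s}\sum_{i=1}^nK_{\hat q_s}\Big(\frac{d_s(X_i)}{\hat h_s}\Big),
\qquad
\hat v_s=\frac1{(n\hat h_s)^2}\sum_{i=1}^nK^2_{\hat q_s}\Big(\frac{d_s(X_i)}{\hat h_s}\Big).
$$
Finally, with $\hat\gamma=\hat h_+/(\hat h_++\hat h_-)$, let
$$
\hat S_n(x_0)=\frac{\hat\gamma\hat\theta_++(1-\hat\gamma)\hat\theta_-}{\hat\theta_0},
\qquad
\hat\sigma_n^2=\frac{\hat S_n(x_0)^2\hat v_0+\hat\gamma^2\hat v_++(1-\hat\gamma)^2\hat v_-}{\hat\theta_0^2}. \tag{2.4}
$$
Ratios may be defined arbitrarily if $\hat\theta_0\le0$ or some $\hat v_s=0$. Under our assumptions this event has probability tending to zero.

## 3. Asymptotic distributions

We call the corrected version under C0 and C1 *Setting A*, and the lagged version under C0 and C2 *Setting B*.

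### 3.1. Preliminaries

The source of independence is the following approximation.

**Proposition 3.1.** *For a Borel set $\mathcal A$, the total variation distance between the law of $\sum_i\delta_{X_i}$ restricted to $\mathcal A$ and that of a Poisson process on $\mathcal A$ with intensity $nf_0$ is at most $\int_{\mathcal A}f_0$.*

Indeed, the two processes have the same conditional law given their numbers of points. Those numbers are binomial and Poisson, and Theorem 1 of [3] gives the stated bound for them.

Let $N$ be such a Poisson process and $H$ a bounded measurable function with $V=\int H^2nf_0>0$. The exponential formula and Taylor's theorem give, for $W=V^{-1/2}(\int H\,dN-\int Hnf_0)$,
$$
\mathbb Ee^{\mathrm i\xi W}=\exp\{-\xi^2/2+R_\xi\},\qquad |R_\xi|\le\frac{|\xi|^3\|H\|_\infty}{6\sqrt V}. \tag{3.1}
$$
Moreover, $\int H^2dN$ has mean $V$ and variance $\int H^4nf_0$, so
$$
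\mathbb E\Big(V^{-1}\int H^2dN-1\Big)^2\le\|H\|_\infty^2/V. \tag{3.2}
$$

For a standard two-sided Brownian motion $\mathbb W$, put
$$
\mathbb Y_0=|4S_0(x_0)S_0'(x_0)\mathbb E(Y)|^{1/3}\operatorname*{arg\,max}_{t\in\mathbb R}\{\mathbb W(t)-t^2\}.
$$

**Proposition 3.2** ([24]; see [27, Example 3.2.14] and [16, Corollary 3.1])**.** *For fixed $f_0$, the Grenander estimator is consistent at every continuity point in $(0,\tau)$. If $f_0'(x_0)<0$, then $n^{1/3}\{\hat f_n(x_0)-f_0(x_0)\}\xrightarrow{d}f_0(0)\mathbb Y_0$.*

### 3.2. The selected bandwidths

Write $\rho^*_{n,s}=\max(\rho_{n,s},\nu_{2J})$, and note that $\nu_{\hat\kappa}=(n\hat h)^{-1/2}$.

**Lemma 3.3.** *In either setting, the following hold on each side.*

*(a) $B_{\hat\jmath}=O_p(\nu_{\hat\jmath+m})$.*

*(b) $\rho^*_{n,s}=O_p(\nu_{\hat\kappa})$, $\nu_{\hat\kappa}=O_p(2^{m/2}\rho^*_{n,s})$, and $2^{m/2}\rho^*_{n,s}\to0$.*

*(c) In Setting A, $\hat q\le\bar q+o_p(1)$ and $(\hat q-q_s)B_{\hat\kappa}=o_p(\nu_{\hat\kappa})$.*

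Part (c) does not assert that $\hat q$ is consistent. When the data carry too little information about $q_s$, the bias is already negligible. This allows flat and nearly flat functions to be included.

### 3.3. Gaussian limits

We begin with the joint behaviour of the three one-sided estimators.

**Theorem 3.4.** *In either setting, the variables $Z_{n,s}=(\hat\theta_s-\theta_s)/\hat v_s^{1/2}$ converge jointly to three independent standard normal variables. If $c_{n,0},c_{n,+},c_{n,-}$ are not all zero and are measurable functions of $(\hat h_s,\hat q_s)_{s\in\{0,+,-\}}$, then*
$$
\frac{\sum_sc_{n,s}(\hat\theta_s-\theta_s)}{(\sum_sc_{n,s}^2\hat v_s)^{1/2}}\xrightarrow{d}N(0,1). \tag{3.3}
$$
*If C1 or C2 is assumed only on some sides, these conclusions and Lemma 3.3 hold for those sides.*

The next theorem is our main result.

**Theorem 3.5.** *In either setting,*
$$
\frac{\hat S_n(x_0)-S_0(x_0)}{\hat\sigma_n}\xrightarrow{d}N(0,1). \tag{3.4}
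$$
*In addition:*

*(a) in Setting A, $\hat\sigma_n\asymp_p\rho_n+2^{J}n^{-1/2}$;*

*(b) in Setting B, $\hat\sigma_n=O_p\{2^{m/2}(\rho_n+2^{J}n^{-1/2})\}$.*

Since $S_0$ may depend on $n$, the convergence is uniform over all survival functions satisfying the conditions with given constants. In particular, if $z_{\alpha/2}$ is the upper $\alpha/2$ normal quantile, the coverage of $\hat S_n(x_0)\pm z_{\alpha/2}\hat\sigma_n$ tends to $1-\alpha$ uniformly over each such class.

**Corollary 3.6.** *Let $S_0$ be fixed and continuous at $x_0$. Suppose that, on each side, the remainder in Lemma 2.1 satisfies $R(t)\sim C_st^{\beta_s}$ with $C_s\ne0$ and $\beta_s\in(0,\infty)\setminus\{1,\dots,p\}$. Then the corrected estimator satisfies (3.4), and*
$$
\hat\sigma_n\asymp_pn^{-\beta/(2\beta+1)},\qquad \beta=\min\{\beta_0,\max(\beta_+,\beta_-)\}.
$$

**Remark 1.** By Taylor's theorem, the hypotheses of Corollaries 3.1–3.3 in [9] give this situation with $p=0$, $\beta_0=k$ and $\beta_\pm=1$. Those of their Corollary 3.4 give it with $p=1$, $\beta_0=k\ge2$ and $\beta_\pm=2$. We therefore obtain their rates $n^{-1/3}$ and $n^{-2/5}$ with a centred, parameter-free limit and without knowing $k$. Their Condition $C_S5$, which bounds $|S_0'|$ away from zero on an interval containing $[0,x_0]$, is not needed.

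In these cases, the error can also be made an arbitrarily small multiple of the rate.

**Proposition 3.7.** *In Setting A, let $S_0$ be fixed. Suppose that, on each side, $q_s>0$ and $b_j\neq0$ for all large $j$. Then, for every $\eta>0$,*
$$
\lim_{\lambda\to\infty}\limsup_{n\to\infty}\mathbb P(\hat\sigma_n>\eta\rho_n)=0 .
$$

The order of the limits matters, since (3.4) is not claimed uniformly in $\lambda$.

### 3.4. Using the Grenander estimator in the numerator

A non-increasing estimator of the whole curve is $\hat S_n^G(x)=\min\{1,\hat f_n(x)/\hat\theta_0\}$. For the lagged version with $p=0$, this is the histogram-based estimator of [9] with the data-driven bin width $\hat h_0/2$.

**Theorem 3.8.** *Let $S_0$ be fixed with $S_0'(x_0)<0$. Consider either setting, with C1 or C2 required only at the origin. Then*
$$
\big(Z_{n,0},\,n^{1/3}\{\hat f_n(x_0)-f_0(x_0)\}\big)\xrightarrow{d}(Z,f_0(0)\mathbb Y_0),
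$$
*where $Z$ is standard normal and independent of $\mathbb Y_0$. Moreover,*
$$
\hat S^G_n(x_0)-S_0(x_0)=O_p(2^{m/2}\rho_{n,0}+n^{-1/3}).
$$
*If C1 holds at the origin with $q_0<1/2$, then $n^{1/3}\{\hat S_n^G(x_0)-S_0(x_0)\}\xrightarrow{d}\mathbb Y_0$.*

Thus, with $p=0$, one estimator has the limit $\mathbb Y_0$ for every index of regular variation $\beta_0>1$ and for the lognormal law.

### 3.5. Lower bounds

An estimator that improves on the order $\rho_n$ at one survival function must lose that order along a sequence covered by Theorem 3.5(a). The argument is of the superefficiency type studied in [5].

**Theorem 3.9.** *Let $S_0$ be fixed and satisfy C0, C1 and $S_0(x_0)<1$. If $p\ge1$, assume also that the absolute difference quotients of $S_0$ are bounded above and away from zero near $0$ and near $x_0$. Suppose that an estimator $T_n$ satisfies $T_n-S_0(x_0)=o_p(\rho_n)$ under $S_0$. Then there is a sequence $S_n$ satisfying C0 and C1, with oracle rates of the same order as $\rho_n$, under which*
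$$
|T_n-S_n(x_0)|/\rho_n\to\infty\quad\text{in probability}.
$$

The last theorem concerns the slowly growing factors in Theorem 3.5 and the need for a local condition. Fix $\alpha\in(0,1/2)$. Call random intervals $\mathcal I_n$, of length $|\mathcal I_n|$, *honest under C1* if their coverage has lower limit at least $1-\alpha$ along every sequence satisfying C0 and C1. Define honesty under C2 in the same way.

**Theorem 3.10.** *Let $p=0$.*

*(a) If $\mathcal I_n$ is honest under C2, then, for every fixed $S_0$ satisfying C0 and C2 and every $a>0$,*
$$
\liminf_n\mathbb P(|\mathcal I_n|>a\rho_{n,0})\ge1-2\alpha .
$$

*(b) If $\mathcal I_n$ is honest under C1, then, for every fixed $S_0$ that satisfies C0 and C1 and equals one near zero, and every $a>0$,*
$$
\liminf_n\mathbb P(|\mathcal I_n|>an^{-1/2})\ge1-2\alpha .
$$

*(c) No sequence $\mathcal I_n$ has both asymptotic coverage at least $1-\alpha$ and length $o_p(1)$ at every fixed $S_0$ satisfying C0.*

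Part (a) shows that an unbounded factor is needed under C2 whenever $\rho_n\asymp\rho_{n,0}$, as for the exponential law. Armstrong [2] found a related effect of unknown self-similarity constants on confidence bands. Part (b) shows that $2^Jn^{-1/2}$ cannot in general be replaced by $n^{-1/2}$. Part (c) is an impossibility statement in the tradition of [12].

## 4. Discussion

Under C1, not knowing the local exponents costs nothing in the order of the error, except within an arbitrarily slowly growing factor of $n^{-1/2}$. The degree $p$, on the other hand, remains a modelling choice. For example, an estimator with error $O_p(n^{-2/5})$ at the exponential law cannot retain the degree-zero oracle rate along all sequences satisfying C0 and C1, by Theorem 3.9.

Our results are pointwise in $x_0$, and the estimator (2.4) need not be monotone as $x_0$ varies. Slowly varying increments, for which the limit in (1.2) equals one, are excluded. The results are also purely asymptotic. The accuracy of the bias correction depends on $\varepsilon_J$, and we have not studied the choice of $J$ and $\lambda$ numerically.

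## Appendix A: Proof for Section 2

*Proof of Lemma 2.1.* We have $u_j=2\int_{1/2}^1\varphi_s(t_jy)\,dy$. For $1\le l\le p$, the monomial $t^l$ contributes a multiple of $2^{-lj}$ to $u_j$, and hence a multiple of $Q(2^{-l})=0$ to $b_j$. Since $Q(1)=1$,
$$
b_j=2\sum_{l=0}^p\pi_l\int_{1/2}^1R(2^{-l}t_jy)\,dy .
$$

(a) By the uniform convergence theorem [4, Theorem 1.2.1], $R(ty)/R(t)\to y^\beta$ uniformly for $y$ in compact subsets of $(0,\infty)$. Therefore
$$
b_j/R(t_j)\to2Q(2^{-\beta})\int_{1/2}^1y^\beta dy\ne0,
$$
and $b_{j+1}/b_j\to2^{-\beta}$. In the power case, $B_j\asymp t_j^\beta$, and minimization in (2.1) gives the rate.

(b) If $R$ vanishes near zero, then $b_j=0$ for large $j$. If $p=0$, then $R$ has constant sign by monotonicity, so
$$
b_{j+1}-qb_j=2\int_{1/2}^1\{R(t_jy/2)-qR(t_jy)\}\,dy=o(|b_j|).
$$

(c) Here $|R|$ is non-decreasing, so $|b_j|$ is non-increasing. If $2^{-l_0}\le\delta$, then $|b_{j+l_0}|\le|b_j|/2$ for large $j$. Thus C2 holds with $L=2$ and $r=2^{-1/l_0}$. □

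## Appendix B: Proofs for Section 3

The letters $c$ and $C$ denote positive constants that do not depend on $n$, $j$ or $\lambda$, and $n$ is taken sufficiently large. Under C1, we increase $j_0$ so that $|b_{j+1}|\le r|b_j|$ for $j\ge j_0$, where $r=(1+\bar q)/2$. Then C2 holds with $L=1$.

The statistics of Section 2.3 depend only on observations in
$$
\mathcal A_n=\bigcup_s\{x:0<d_s(x)\le t_J\},
$$
and $\int_{\mathcal A_n}f_0\le3Mt_J\to0$. By Proposition 3.1, in Sections B.1 and B.2 we may replace these observations by a Poisson process $N$ with intensity $nf_0$.

### B.1. Proof for Section 3.2

*Proof of Lemma 3.3.* Fix a side and put $D_j=\mathbb E\hat D_j=b_j-b_{j+m}$. For $j\ge J$, the variables $\hat u_j$ are independent, with variances $2u_j\nu_j^2$ and $1/M\le u_j\le M$. The contrast $\hat D_j$ combines at most $2p+2$ of them with bounded coefficients. The last one, $\hat u_{j+m+p}$, has coefficient $-\pi_p\neq0$. Hence
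$$
c\nu_{j+m}^2\le\operatorname{Var}\hat D_j\le C\nu_{j+m}^2. \tag{B.1}
$$
There is also a constant $c_1>0$ such that
$$
|D_j|\ge c_1B_j\qquad(j\ge j_0). \tag{B.2}
$$
In Setting A this holds with $c_1=1-r$. In Setting B, we have $|D_j|\ge(1-Lr^m)|b_j|\ge B_j/(2L)$.

(a) Put $z_j=B_j/\nu_{j+m}$, so that $z_{j+1}\le z_j/\sqrt2$. Let $A\ge2\lambda/c_1$. If $z_j>A$, then by (B.2) the event $\hat\jmath=j$ requires $|\hat D_j-D_j|\ge c_1B_j/2$. Chebyshev's inequality and (B.1) give
$$
\mathbb P(z_{\hat\jmath}>A)\le\sum_{j\ge2J:\,z_j>A}\frac C{z_j^2}\le\frac{2C}{A^2}.
$$
This proves (a).

(b) By (2.1) and (a),
$$
\rho^*_{n,s}\le\max(B_{\hat\jmath},\nu_{\hat\jmath})=O_p(\nu_{\hat\kappa}).
$$
Conditions C0 and C2 give $B_j\le Cr^j$. Taking $j=\lfloor\frac12\log_2n\rfloor$ in (2.1) shows that $\rho_{n,s}\le Cn^{-c}$. Since $J+m=o(\log n)$, it follows that $2^{m/2}\rho^*_{n,s}\to0$.

Let $j^*=\min\{j\ge2J:B_j\le\nu_j\}$. Suppose that $j^*>2J$. For $j<j^*$ we then have $B_j\ge B_{j^*-1}>\nu_{j^*}/\sqrt2$, while for $j\ge j^*$ we have $\nu_j\ge\nu_{j^*}$. Thus
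$$
\nu_{j^*}\le\sqrt2\,\rho_{n,s}\quad\text{if }j^*>2J,
\qquad\text{and}\qquad
\nu_{j^*}\le\sqrt2\,\rho^*_{n,s}\quad\text{always}. \tag{B.3}
$$

Fix a positive integer $i_0$ and consider the indices $j=j^*+i(p+2)$, $0\le i<i_0$. The corresponding contrasts use disjoint cells if $m=1$ or $m\ge i_0(p+2)$. They are therefore independent for large $n$. Each satisfies $|D_j|\le2B_{j^*}\le2\nu_{j+m}$. Each is also a Poisson integral of a function bounded by $C\nu_{j+m}^2$, and $\nu_{j+m}\to0$ by (B.3). By (3.1) and (B.1), each standardized contrast converges to $N(0,1)$. Consequently
$$
\mathbb P(|\hat D_j|\le\lambda\nu_{j+m})\ge c_\lambda-o(1),
$$
where, for standard normal $Z$,
$$
c_\lambda=\inf\{\mathbb P(|\mu+\sigma Z|\le\lambda):|\mu|\le2,\ c\le\sigma^2\le C\}>0 .
$$
It follows that
$$
\limsup_n\mathbb P\{\hat\jmath>j^*+i_0(p+2)\}\le(1-c_\lambda)^{i_0}.
$$
Hence $(\hat\jmath-j^*)_+=O_p(1)$, and (B.3) completes the proof of (b).

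(c) Now $m=1$. Write $q=q_s$. By C1 and (B.2),
$$
|D_{J+1}-qD_J|\le|b_{J+1}-qb_J|+|b_{J+2}-qb_{J+1}|\le C\varepsilon_J|D_J|.
$$
Together with (B.1), this gives
$$
|\hat D_{J+1}-q\hat D_J|\le C\varepsilon_J|\hat D_J|+O_p(\nu_J).
$$
On the event $G_n=\{|\hat D_J|>2^{J/4}\nu_J\}$, the ratio $|\hat D_{J+1}|/|\hat D_J|$ thus differs from $q$ by at most $C\varepsilon_J+O_p(2^{-J/4})$. As $q\le\bar q<1$, definition (2.3) yields $(\hat q-q)\mathbf 1_{G_n}=o_p(1)$. Off $G_n$ we have $\hat q=0$, so $\hat q\le\bar q+o_p(1)$.

Part (a) gives $B_{\hat\kappa}=O_p(\nu_{\hat\kappa})$, which proves the second assertion on $G_n$. Off $G_n$, (B.1) and (B.2) give $B_J\le C\{2^{J/4}+O_p(1)\}\nu_J$. Therefore
$$
\frac{B_{\hat\kappa}}{\nu_{\hat\kappa}}\mathbf 1_{G_n^c}
\le\frac{B_J}{2^{J/2}\nu_J}\mathbf 1_{G_n^c}=O_p(2^{-J/4})=o_p(1).
$$
Since $|\hat q-q|\le1$, the assertion follows. □

### B.2. Proofs for Section 3.3

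*Proof of Theorem 3.4.* Let $\mathcal G_n$ be the $\sigma$-field generated by $(\hat\kappa_s,\hat q_s)_s$. Fix possible values $\kappa_s$. The event $\{\hat\kappa_s=\kappa_s\}$ depends only on cells with indices at most $\kappa_s-1$. So does $\hat q_s$, because (2.3) uses cells up to $J+p+2\le\kappa_s-1$. These cells are disjoint from the windows $\{x:0<d_s(x)\le t_{\kappa_s}\}$. Hence, conditionally on $\mathcal G_n$, the restrictions of $N$ to the three selected windows are independent Poisson processes with intensity $nf_0$.

Write $\hat\theta_s=\int H_s\,dN$, where $H_s=(n\hat h_s)^{-1}K_{\hat q_s}(d_s/\hat h_s)$. Its conditional variance is
$$
v_s=\frac1{n\hat h_s}\int_0^1K_{\hat q_s}^2(y)\varphi_s(\hat h_sy)\,dy .
$$
We have $\|K_q\|_\infty\le C/(1-q)$, and $\int_0^1K_q^2\ge1$ by the Cauchy–Schwarz inequality. In either setting, $\hat q_s$ stays bounded away from one with probability tending to one. On that event,
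$$
c\nu_{\hat\kappa_s}^2\le v_s\le C\nu_{\hat\kappa_s}^2,\qquad
\|H_s\|_\infty/\sqrt{v_s}\le C\nu_{\hat\kappa_s}. \tag{B.4}
$$
The last bound is $o_p(1)$ by Lemma 3.3(b). Applying (3.2) conditionally gives
$$
\hat v_s/v_s\xrightarrow{\mathbb P}1. \tag{B.5}
$$

Next we bound the bias, omitting the subscript $s$. The identities
$$
\frac1{t_j}\int_0^{t_j}\varphi=\sum_{i\ge0}2^{-i-1}u_{j+i},
\qquad
\sum_lw_l(\hat q)u_{j+l}=\theta+\frac{b_{j+1}-\hat qb_j}{1-\hat q}
$$
show that
$$
\mathbb E(\hat\theta\mid\mathcal G_n)-\theta
=\frac1{1-\hat q}\sum_{i\ge0}2^{-i-1}(b_{\hat\kappa+i+1}-\hat qb_{\hat\kappa+i}).
$$
In Setting A, the absolute value is at most $(\varepsilon_J+|\hat q-q_s|)B_{\hat\kappa}/(1-\hat q)$. In Setting B, it is at most $B_{\hat\kappa}\le Lr^mB_{\hat\jmath}$. In both cases Lemma 3.3 and (B.4) give
$$
\mathbb E(\hat\theta_s\mid\mathcal G_n)-\theta_s=o_p(\sqrt{v_s}). \tag{B.6}
$$

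Let $V_n=\sum_sc_{n,s}^2v_s$ and $H=V_n^{-1/2}\sum_sc_{n,s}H_s$. The supports of the $H_s$ are disjoint, so
$$
\int H^2nf_0=1,\qquad \|H\|_\infty\le\max_s\|H_s\|_\infty/\sqrt{v_s}=o_p(1).
$$
By (3.1), the conditional characteristic function of the centred integral of $H$ converges in probability to $e^{-\xi^2/2}$. Bounded convergence and (B.6) yield
$$
V_n^{-1/2}\sum_sc_{n,s}(\hat\theta_s-\theta_s)\xrightarrow{d}N(0,1).
$$
Now (3.3) follows from (B.5). Taking $c_{n,s}=e_s/\sqrt{v_s}$ for a fixed unit vector $(e_s)$ gives the joint limit by the Cramér–Wold device and (B.5). Neither this proof nor that of Lemma 3.3 uses C1 or C2 on one side to treat another. □

*Proof of Theorem 3.5.* Theorem 3.4, (B.4), (B.5) and Lemma 3.3(b) give $\hat\theta_s-\theta_s=o_p(1)$. By C0, both $\hat\theta_0/\theta_0$ and $\hat S_n(x_0)/S_0(x_0)$ tend to one in probability. Take
$$
(c_{n,0},c_{n,+},c_{n,-})=(-S_0(x_0),\hat\gamma,1-\hat\gamma).
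$$
Then
$$
\hat\theta_0\{\hat S_n(x_0)-S_0(x_0)\}=\sum_sc_{n,s}(\hat\theta_s-\theta_s),
\qquad
\frac{\hat\theta_0^2\hat\sigma_n^2}{\sum_sc_{n,s}^2\hat v_s}\xrightarrow{\mathbb P}1,
$$
and (3.4) follows from (3.3).

The choice of $\hat\gamma$ gives $\hat\gamma^2/\hat h_++(1-\hat\gamma)^2/\hat h_-=1/(\hat h_++\hat h_-)$. By (B.4) and (B.5), with probability tending to one,
$$
c\le\frac{\hat\sigma_n}{\nu_{\hat\kappa_0}+\min(\nu_{\hat\kappa_+},\nu_{\hat\kappa_-})}\le C. \tag{B.7}
$$
Since $\rho^*_{n,0}+\min(\rho^*_{n,+},\rho^*_{n,-})\asymp\rho_n+2^Jn^{-1/2}$, Lemma 3.3(b) gives (a) and (b). □

*Proof of Corollary 3.6.* Apply Lemma 2.1(a) and Theorem 3.5(a). The term $2^Jn^{-1/2}=n^{-1/2+o(1)}$ is negligible because $\beta<\infty$. □

*Proof of Proposition 3.7.* On each side, $B_{j+1}\ge(q_s/2)B_j>0$ for large $j$. Hence $B_j\ge c(q_s/2)^j$, and the inequality $B_{j^*}\le\nu_{j^*}$ implies $j^*\ge c\log n$.

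Fix $l\ge1$. For large $n$ we have $j^*-l\ge2J$ and $B_{j^*-l}\le(2/q_s)^l\nu_{j^*}$. By (B.1), $\mathbb E\hat D_{j^*-l}^2\le C_l\nu_{j^*-l+1}^2$, where $C_l$ does not depend on $\lambda$. Markov's inequality gives $\mathbb P(\hat\jmath>j^*-l)\le C_l/\lambda^2$. From (B.3) and (B.7),
$$
\limsup_n\mathbb P(\hat\sigma_n>C2^{-l/2}\rho_n)\le3C_l/\lambda^2 .
$$
Choose $l$ with $C2^{-l/2}\le\eta$ and let $\lambda\to\infty$. □

### B.3. Proof for Section 3.4

*Proof of Theorem 3.8.* For small $\delta>0$, we have $f_0(x_0-\delta)>f_0(x_0)>f_0(x_0+\delta)$. Proposition 3.2 and a diagonal argument over continuity points give $\delta_n\to0$ such that
$$
\hat f_n(x_0-\delta_n)>\hat f_n(x_0)>\hat f_n(x_0+\delta_n)
$$
with probability tending to one.

On this event, the least concave majorant of the empirical distribution function $\mathbb F_n$ has a vertex in $[x_0-\delta_n,x_0)$ and another in $[x_0,x_0+\delta_n)$. Between these vertices it agrees with the least concave majorant of $\mathbb F_n$ restricted to $[x_0-\delta_n,x_0+\delta_n]$. Its left derivative $\hat f_n(x_0)$ then equals a statistic of the observations in that interval.

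The variable $Z_{n,0}$ depends only on observations in $(0,t_J]$. The two sets are disjoint, and their union has probability tending to zero. Proposition 3.1 gives asymptotic independence, while Theorem 3.4 and Proposition 3.2 give the marginal limits.

Since $S_0(x_0)<1$, with probability tending to one,
$$
\hat S_n^G(x_0)-S_0(x_0)=\frac{\hat f_n(x_0)-f_0(x_0)-S_0(x_0)\hat v_0^{1/2}Z_{n,0}}{\hat\theta_0}.
$$
Here $\hat v_0^{1/2}=O_p(2^{m/2}\rho^*_{n,0})$ and $2^{m/2}\nu_{2J}=o(n^{-1/3})$, which proves the rate. If $q_0<1/2$, then $B_j\le Ct_j^\beta$ for some $\beta>1$. Hence $2^{m/2}\rho_{n,0}=o(n^{-1/3})$, and the last assertion follows. □

### B.4. Proofs for Section 3.5

Constants may now depend on the fixed $S_0$. We use perturbations $\Delta\ge0$ for which $f_0+\Delta$ is non-increasing, right-continuous and continuous at $x_0$. They will satisfy $\Delta\le f_0(0)$ and $\int\Delta\le1$, and will vanish outside $\{f_0\ge f_0(x_0)/2\}$, a set of finite length. Put
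$$
\zeta=1+\int\Delta\in[1,2],\qquad \tilde f=(f_0+\Delta)/\zeta,\qquad \tilde S=\tilde f/\tilde f(0).
$$
Then $\tilde S$ is a survival function with current duration density $\tilde f$, and it satisfies C0 with $2M$ in place of $M$. We write $\tilde b_j$ for its biases.

Since $\int(\tilde f-f_0)^2/f_0\le\int\Delta^2/f_0$, the likelihood ratio $\Lambda_n$ of the sample satisfies, under $S_0$,
$$
\mathbb E\Lambda_n^2\le\exp\Big(Cn\int\Delta^2\Big). \tag{B.8}
$$
If $\Delta$ vanishes at one of the points $0$ and $x_0$, then
$$
|\tilde S(x_0)-S_0(x_0)|\ge c\max\{\Delta(0),\Delta(x_0)\}. \tag{B.9}
$$

**Lemma B.1.** *Under the assumptions on $S_0$ in Theorem 3.9, and after increasing $j_0$, the following holds. For every integer $A\ge2$ and all $n\ge n_A$, there is a perturbation such that:*

*(i) $|\tilde S(x_0)-S_0(x_0)|\ge cA\rho_n$, where $c$ does not depend on $A$;*

*(ii) $n\int\Delta^2\le C_A$;*

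*(iii) on each side, $\zeta\tilde b_j=(1+e_j)b_j$ for $j\ge j_0$, where $|e_j|\le1/A$ and $e_j$ is eventually constant in $j$.*

*Proof.* If $\rho_{n,0}\ge\rho_n/2$, put $x_*=0$ and $\ell=\rho_{n,0}$. Otherwise put $x_*=x_0$ and $\ell=\min(\rho_{n,+},\rho_{n,-})$. Thus $\rho_n/2\le\ell\le\rho_n\to0$. Let $i$ be the largest integer with $\nu_i<\ell$. Then
$$
1<n\ell^2t_i\le2. \tag{B.10}
$$
If $i\ge2$, definition (2.1) gives $B_i\ge\ell$ on each side of $x_*$. On those sides, therefore,
$$
|b_j|\ge r^{-(i-j)}\ell\qquad(j_0\le j\le i). \tag{B.11}
$$

*Case $p=0$.* Take
$$
\Delta=A^{-1}\big(A^2\ell-|f_0-f_0(x_*)|\big)_+ .
$$
Then $f_0+\Delta=\psi\circ f_0$, where $\psi$ is continuous and piecewise linear with slopes in $[1-1/A,1+1/A]$. This preserves monotonicity. It also gives (iii), because $\varphi_s-\theta_s$ has constant sign and tends to zero. We have $\Delta(x_*)=A\ell$. For large $n$, $\Delta$ vanishes at the other of the points $0$ and $x_0$, since $f_0(x_0)<f_0(0)$. Thus (B.9) gives (i).

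Choose an integer $l$ with $r^{-l}\ge A^2$. If $i-l\ge j_0$, monotonicity and (B.11) show that $\Delta$ vanishes at distances greater than $t_{i-l}$ from $x_*$. By (B.10),
$$
n\int\Delta^2\le2nA^2\ell^2t_{i-l}\le2^{l+2}A^2 .
$$
If $i-l<j_0$, then $n\ell^2\le2/t_{j_0+l}$, and (ii) follows because the support of $\Delta$ has bounded length.

*Case $p\ge1$.* Increase $j_0$ so that the bounds on difference quotients, and the inequality $f_0\ge f_0(x_0)/2$, hold within distance $2t_{j_0}$ of $0$ and $x_0$. Then $B_j\le Ct_j$, so $n\ell^3\le C$. For a positive integer $l$, put $i'=\max(i-l,j_0)$ and
$$
\Delta(x)=A\ell\min\{1,(2-|x-x_*|/t_{i'})_+\}.
$$
By (B.10), its Lipschitz constant is at most $A\max(2^{-l}n\ell^3,\ell/t_{j_0})$. Thus $f_0+\Delta$ is non-increasing if $l$, depending on $A$, and then $n$ are large enough. Assertions (i) and (ii) follow from (B.9) and (B.10).

The support of $\Delta$ does not meet the cells at the other point, so $\zeta\tilde b_j=b_j$ there. On the sides of $x_*$, the same identity holds for $j\ge i'$, because $\Delta$ equals $\Delta(x_*)$ on the cells involved. For $j_0\le j<i'$, (B.11) gives
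$$
|\zeta\tilde b_j-b_j|\le CA\ell\le CAr^l|b_j|.
$$
Taking $l$ so large that $CAr^l\le1/A$ proves (iii). □

*Proof of Theorem 3.9.* The event $E_n=\{|T_n-S_0(x_0)|>\rho_n\}$ has probability tending to zero under $S_0$. For fixed $A$, the same holds under the perturbations of Lemma B.1, by (ii), (B.8) and the Cauchy–Schwarz inequality. Choose $A_n\to\infty$ so slowly that this remains true and $n\ge n_{A_n}$ for large $n$. Let $S_n$ be the resulting survival functions, with $S_n=S_0$ for the remaining $n$. Off $E_n$,
$$
|T_n-S_n(x_0)|\ge(cA_n-1)\rho_n ,
$$
which gives the asserted divergence.

It remains to check the conditions on $S_n$. Condition C0 has been noted above. By (iii), now writing $e_{n,j}$ for $e_j$,
$$
|\tilde b_{j+1}-q_s\tilde b_j|\le\big(3\varepsilon_j+2|e_{n,j+1}-e_{n,j}|\big)|\tilde b_j| .
$$
For each $n$, the difference $e_{n,j+1}-e_{n,j}$ is eventually zero, and its absolute value is at most $2/A_n$. Hence $\sup_n|e_{n,j+1}-e_{n,j}|\to0$ as $j\to\infty$. Passing to a non-increasing envelope proves C1 with constants independent of $n$.

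Finally, (iii) shows that the perturbed $B_j$ are within constant factors of the original ones for $j\ge j_0$. Restricting the minimum in (2.1) to $j\ge j_0$ changes it by a factor of at most $2^{j_0/2}$. The oracle rates therefore have the same order. □

*Proof of Theorem 3.10.* (a) Put $\ell=\rho_{n,0}$ and let $i$ be the largest integer with $\nu_i<\ell$. Then $i\ge1$ and (B.10) holds. For fixed integers $A,l\ge1$, take
$$
\Delta=A\ell\,\mathbf 1_{[0,t_{i+l})}.
$$
At $x_0$ we have $\zeta\tilde b_j=b_j$. At the origin,
$$
\zeta|\tilde b_j|=|b_j|+A\ell\,\mathbf 1\{j<i+l\}. \tag{B.12}
$$

To verify C2, it suffices to bound $A\ell$ by a constant multiple of $r^{j'-j}|\tilde b_j|$ for $j_0\le j\le j'<i+l$. If $j\ge i$, then $j'-j<l$, so $A\ell\le r^{-l}r^{j'-j}\zeta|\tilde b_j|$. If $j<i$, then
$$
\ell\le B_i=|b_i|\le Lr^{i-j}|b_j|\le Lr^{-l}r^{j'-j}\zeta|\tilde b_j|.
$$
Thus the perturbed sequence satisfies C2, with constants depending on $A$ and $l$ but not on $n$.

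By (B.8) and (B.10), the total variation distance between the two sample laws is at most $\eta_{A,l}=\{\exp(CA^22^{-l})-1\}^{1/2}$. By honesty, under $S_0$ the interval contains both $S_0(x_0)$ and $\tilde S(x_0)$ with probability at least $1-2\alpha-\eta_{A,l}-o(1)$. These values are at least $cA\ell$ apart by (B.9). Choose $A>a/c$ and let $l\to\infty$.

(b) Now $b_j=0$ at the origin for large $j$. Hence $\ell\asymp n^{-1/2}$ and $i$ is bounded. By (B.12), $\tilde b_j=0$ at the origin beyond an index that does not depend on $n$. The perturbed sequence therefore satisfies C1, and the argument in (a) applies.

(c) Suppose that such intervals exist. Let $g_1(x)=e^{-x}$ and $g_{i+1}=g_i+2^{-i}\mathbf 1_{[0,\delta_i)}$, where $x_0/2=\delta_0\ge\delta_1\ge\cdots>0$ will be chosen inductively. Let $g_\infty$ be the uniform limit. For $1\le i\le\infty$, the function $g_i/g_i(0)$ is a survival function satisfying C0. Denote the corresponding probability by $\mathbb P_i$. The values at $x_0$ are
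$$
\vartheta_i=\frac{e^{-x_0}}{2-2^{1-i}}\quad(i<\infty),\qquad \vartheta_\infty=\frac{e^{-x_0}}2,
$$
and they do not depend on the choice of the $\delta_i$.

Given $g_i$, the assumed coverage and shrinking length allow us to choose $n_i>n_{i-1}$ such that $\mathbb P_i(\vartheta_\infty\in\mathcal I_{n_i})\le\alpha+1/i$. Then take $\delta_i=\min\{\delta_{i-1},1/(in_i)\}$.

We have $g_\infty\ge g_i$, $\int(g_\infty-g_i)\le\delta_i$ and $\int g_\infty\ge1$. The laws of one observation under $\mathbb P_i$ and $\mathbb P_\infty$ are thus within $\delta_i$ in total variation. Consequently
$$
\mathbb P_\infty(\vartheta_\infty\in\mathcal I_{n_i})\le\alpha+2/i .
$$
Since $\alpha<1/2$, this contradicts the assumed coverage under $\mathbb P_\infty$. □
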